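# A Short Proof of the Generalization Bound for Sparse Dictionary Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the sample complexity of learning an $m\times d$ dictionary when the reconstruction error is measured by a Moreau envelope. The central theorem of Georgogiannis (2018) says that, under a $k$-sparsity constraint, the empirical risk converges to the population risk uniformly over all dictionaries with unit-norm columns, at rate $\mathcal O(\sqrt{\log n/n})$. We prove this theorem in about a page, with better constants in the tail inequality and a shatter coefficient of lower degree. The proof uses a Gram determinant, a count of monomials and Jensen's inequality. It quotes no theorem from VC theory or real algebraic geometry. We also show that three companion statements of that paper are false as printed, and we prove corrected versions.

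## 1. Introduction

In dictionary learning one observes independent samples $X_1,\dots,X_n$ from a probability measure $\mu$ on the ball $\{\|x\|\le T\}\subset\mathbb R^m$. One then looks for a matrix $D$ whose columns can be combined to approximate new samples. The matrix ranges over the set $\mathfrak D$ of $m\times d$ matrices with columns of unit Euclidean norm. The loss at $x$ is

$$f_D(x)=\inf_{a\in\mathbb R^d}\ e_h(\|x-Da\|)+g(a),\qquad e_h(t)=\inf_{u\in\mathbb R}\ \tfrac12(t-u)^2+h(u). \tag{1}$$

Here $e_h$ is the Moreau envelope of a function $h$, and $g$ is a regularizer. The generalization problem is to bound

$$\Delta_n=\sup_{D\in\mathfrak D}\Big|\frac1n\sum_{i=1}^n f_D(X_i)-\int f_D\,d\mu\Big|.$$

The difficult case is the $k$-sparse one, where $g(a)=0$ if $a$ has at most $k$ nonzero entries and $g(a)=\infty$ otherwise. The loss is then discontinuous in $D$, so a cover of $\mathfrak D$ does not give a cover of the losses. This case is the subject of Theorem 2 of (Georgogiannis, 2018), the result singled out in that paper's abstract. We mark the statements of that paper with the letter G, so this is Theorem G2.

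Section 3 contains the whole proof of Theorem G2. The later sections are not needed for it. Section 4 examines the explicit constant in Proposition G3. Section 5 treats the finite-valued regularizers of Theorems G1 and G3.

### 1.1. Related Work and Contribution

Vainsencher et al. (2011) and Gribonval et al. (2015) handle the $k$-sparse case by imposing incoherence or a restricted isometry condition, which restores continuity. Georgogiannis (2018) removes these conditions. The route described in the main text of that paper has three parts: a lemma on proximal maps under five hypotheses, a Sauer-type bound on a shatter coefficient (Proposition G3), and the Vapnik–Chervonenkis inequality. We show in Section 4 that Proposition G3 is false as stated.

Our counting strategy, which tracks signs of polynomials in the parameters, is that of Goldberg & Jerrum (1995). Its closest uses are for orthogonal projections (Bartlett et al., 2022) and for values of linear programs (Sakaue & Oki, 2023). Those arguments rest on the theorem of Warren (1968). Lemma 1 below is a weak form of Warren's theorem, and we prove it directly, using a deformation known from the critical point method (Basu et al., 2006). Symmetrization and random heights are classical (Pollard, 1984). The counterexample of Section 4 is an instance of bit extraction (Bartlett et al., 1998), which Le et al. (2026) have applied to other losses defined by an inner minimization.

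The contribution is a short and complete proof built from these elementary ideas. One polynomial per support decides whether the loss is below a threshold, whether or not the dictionary is degenerate. Proximal maps, VC dimension, Sauer's lemma, the VC inequality and Warren's theorem are all unnecessary.

## 2. Preliminaries and Technical Remarks

Throughout, $h:\mathbb R\to[0,\infty)$ is even and non-decreasing on $[0,\infty)$, with $h(0)=0$. We use two facts about its envelope.

**(E1)** *$e_h$ is non-decreasing on $[0,\infty)$.* For $0\le\theta\le1$, replacing $u$ by $\theta u$ in (1) gives $e_h(\theta t)\le e_h(t)$.

**(E2)** *For each $c\ge0$, the function $\sqrt{2e_h+2c}$ is 1-Lipschitz. In particular, $e_h$ is continuous.* Indeed, this function is the infimum over $u$ of the 1-Lipschitz functions $t\mapsto\sqrt{(t-u)^2+2h(u)+2c}$.

The vector form $\inf_z\frac12\|x-z\|^2+h(\|z\|)$ of the fidelity term equals $e_h(\|x\|)$, because among vectors $z$ of a given norm, one aligned with $x$ is closest to $x$.

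Put $B=e_h(T)$ and assume $B>0$. If $g(0)=0$, the choice $a=0$ shows that $0\le f_D\le B$ on the ball. The *shatter coefficient* $s(n)$ of the subgraphs is the maximum, over $(x_1,t_1),\dots,(x_n,t_n)\in\mathbb R^{m+1}$, of the number of distinct sets

$$\{i: f_D(x_i)\ge t_i\},\qquad D\in\mathfrak D.$$

As in the source paper, suprema are taken to be measurable. That paper asks for exactly $k$ nonzero entries, which by continuity of $e_h$ gives the same infimum as at most $k$.

## 3. The case of $k$-sparse vectors

Let $1\le k\le d$, and let $N$ be the number of sets $S\subseteq\{1,\dots,d\}$ with $|S|\le k$.

**Theorem 1.** *For the $k$-sparse loss, every $\mu$, every $n\ge1$ and every $\varepsilon>0$,*

$$s(n)\le(5kNn)^{md} \tag{2}$$

*and*

$$\mathbb P\{\Delta_n>\varepsilon\}\le 2\,s(n)\,e^{-n\varepsilon^2/(2B^2)}. \tag{3}$$

*Consequently $\Delta_n\to0$ almost surely. Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

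$$\Delta_n\le B\sqrt{\frac{2md\log(5kNn)+2\log(2/\delta)}{n}}. \tag{4}$$

Theorem G2 asserts the almost sure convergence, and (3) with the larger right-hand side $8s(n)e^{-n\varepsilon^2/(32B^2)}$. Inequality (4) is an explicit form of Proposition G4. The degree $md$ in (2) is less than half the degree in Proposition G3.

The proof has three steps.

1. Each test $f_D(x)<t$ is decided by the signs of $N$ polynomials in $D$.
2. Polynomials have few sign patterns, which gives (2).
3. Jensen's inequality gives (3).

**Step 1: Gram determinants.** Let $D_S$ consist of the columns of $D$ indexed by $S$, and put $\rho_S=\operatorname{dist}(x,\operatorname{span}D_S)\le\|x\|$. By (E1), $f_D(x)=\min_{|S|\le k}e_h(\rho_S)$.

Fix $(x,t)$. Since $e_h$ is monotone and continuous, the set $\{\rho\in[0,\|x\|+1):e_h(\rho)<t\}$ has the form $[0,r)$, where $r\ge0$ does not depend on $D$. Write $G$ for the Gram determinant of a list of vectors, with $G(\emptyset)=1$, and define

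$$p_S(D)=r^2\,G(D_S)-G(D_S,x)=G(D_S)\,(r^2-\rho_S^2).$$

The second equality is the formula "volume equals base times height", and it also holds for dependent columns. The first expression shows that $p_S$ is a polynomial of degree at most $2k$ in the entries of $D$. The second shows that $p_S(D)>0$ exactly when the columns of $D_S$ are independent and $\rho_S<r$. Deleting redundant columns does not change a span, so

$$f_D(x)<t\iff p_S(D)>0\ \text{ for some } S \text{ with } |S|\le k. \tag{5}$$

**Step 2: counting.**

**Lemma 1.** *Let $p_1,\dots,p_J$ be real polynomials on $\mathbb R^\ell$ whose degrees sum to at most $K$. As $y$ ranges over $\mathbb R^\ell$, there are at most $(2K+1)^\ell$ distinct sets $\{i:p_i(y)>0\}$.*

*Proof.* Suppose there are $M$ sets, and choose one witness point for each. Subtract a small positive constant from every $p_i$, so that the witnesses keep their sets and no $p_i$ vanishes at a witness. Put

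$$P=\prod_i p_i,\qquad Q(y)=P(y)^2-\tau\sum_{j=1}^{\ell} y_j^{2K+2},$$

with $\tau>0$ so small that $Q>0$ at every witness.

Let $w$ be a witness. Since $Q\to-\infty$ at infinity, $Q$ attains a maximum on the closed set $\{y:p_i(y)p_i(w)\ge0\text{ for all }i\}$. At a maximizer $Q>0$, so $P\neq0$. The maximizer is therefore an interior point, and each $p_i$ has the same strict sign there as at $w$. We thus obtain $M$ distinct critical points of $Q$. At each of them,

$$y_j^{2K+1}=\frac{\partial_j(P^2)(y)}{(2K+2)\,\tau},\qquad j=1,\dots,\ell.$$

The right-hand side has degree less than $2K$. So on these points, any monomial with an exponent above $2K$ agrees with a polynomial of smaller total degree. By induction, every polynomial agrees there with a combination of the $(2K+1)^\ell$ monomials whose exponents are all at most $2K$. Polynomials interpolate arbitrary values at $M$ distinct points, so $M\le(2K+1)^\ell$. ∎

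Apply the lemma to the $Nn$ polynomials that (5) attaches to $(x_1,t_1),\dots,(x_n,t_n)$. Here $\ell=md$ and $K=2kNn$, and (2) follows.

**Step 3: averaging.** Take an independent copy $(X_i')$ of the sample, uniform random signs $\sigma_i$, and heights $U_i$ uniform on $[0,B]$, all independent. Let $\chi_{D,i}=1$ if $f_D(X_i)\ge U_i$, and $\chi_{D,i}=-1$ otherwise. The average of $B\chi_{D,i}$ over $U_i$ is $2f_D(X_i)-B$. For $\theta>0$,

$$\begin{aligned}
\mathbb E\,e^{\theta n\Delta_n}
&\le\mathbb E\sup_D\exp\Big(\theta\Big|\sum_i\sigma_i\big(f_D(X_i)-f_D(X_i')\big)\Big|\Big)\\
&\le\mathbb E\sup_D\exp\Big(\theta\Big|\sum_i\sigma_i\big(2f_D(X_i)-B\big)\Big|\Big)\\
&\le\mathbb E\sup_D\exp\Big(\theta B\Big|\sum_i\sigma_i\chi_{D,i}\Big|\Big)\\
&\le 2s(n)\cosh^n(\theta B).
\end{aligned}$$

The first line is Jensen's inequality in $X'$, together with the symmetry between $X_i$ and $X_i'$. The second is convexity, applied to $f-f'=\frac12(2f-B)-\frac12(2f'-B)$. The third is Jensen's inequality in $U$. For the last, fix $X$ and $U$. There are at most $s(n)$ vectors $(\chi_{D,i})_{i\le n}$, and we bound the supremum by the sum over them, using $e^{|v|}\le e^v+e^{-v}$.

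Since $\cosh v\le e^{v^2/2}$, Markov's inequality with $\theta=\varepsilon/B^2$ gives (3).

By (2), the right-hand side of (3) is summable in $n$ for every $\varepsilon>0$. The Borel–Cantelli lemma gives $\Delta_n\to0$ almost surely, and solving for $\varepsilon$ gives (4). This proves Theorem 1. ∎

**Remark 1.** Lemma 1 is needed only for the low degree in (2). The test $\operatorname{dist}(x,V)<r$ is the affine inequality $x^\top\Pi x>\|x\|^2-r^2$ in the orthogonal projection $\Pi$ onto $V$. Also, $n$ open half-spaces in $\mathbb R^\ell$ have at most $(n+1)^\ell$ membership patterns. Counting each of the $N$ subspaces separately gives $s(n)\le(n+1)^{m^2N}$. Together with Step 3, this already proves Theorem G2 as printed.

## 4. On the constant in the shatter coefficient

Put $\alpha=((m+d)^2+3(m+d))/2+1$. Proposition G3 states that $s(n)\le(en/\alpha)^\alpha$. For $n\ge kN\alpha^2$ this follows from (2), because then $5kNn\le(en/\alpha)^2$, and $2md\le\alpha$. It does not hold for all $n\ge\alpha$, as the next result shows.

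We use the function $h(u)=\frac{\lambda^2}{2}1_{\{u\ne0\}}$ of Example G1. Its envelope is

$$e_h(t)=\tfrac12\min\{t^2,\lambda^2\}. \tag{6}$$

**Proposition 1.** *Let $q\ge2$, $m=3q$, $d=4q$ and $k=2q-1$. For the envelope (6) with $\lambda$ small enough, there are $q^3$ points of the ball on which the $k$-sparse losses realize every function with values in $\{0,B\}$.*

*Proof.* Let $W$ be a $q\times q$ matrix with entries in $\{0,\dots,2^q-1\}$. For $u,v,y,w\in\mathbb R^q$, define

$$D_W(u,v,y,w)=\big(u+v,\ \ y,\ \ Wy-\beta(u)\mathbf 1+w\big),\qquad \beta(u)=\sum_{l=1}^q2^{l-1}u_l.$$

For $1\le i,j,l\le q$, put $x_{ijl}=(\mathbf 1-\mathbf e_l,\ \mathbf e_i,\ z_j)$, where $z_j$ has entries $(j'-j)/q$ for $j'=1,\dots,q$. The equation $D_W(u,v,y,w)=x_{ijl}$ reads

$$u+v=\mathbf 1-\mathbf e_l,\qquad y=\mathbf e_i,\qquad w=z_j-W\mathbf e_i+\beta(u)\mathbf 1.$$

We count the nonzero entries of a solution.

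- The vector $y$ has one.
- The pair $(u,v)$ has at least $q-1$, with equality exactly when $u\in\{0,1\}^q$ and $u_l=0$.
- The entries of $w$ are distinct modulo 1, so $w$ has at least $q-1$. When $\beta(u)$ is an integer, equality holds exactly when $\beta(u)=W_{ji}$.

Hence a $k$-sparse solution exists if and only if the $l$-th binary digit of $W_{ji}$ is zero. These $q^3$ digits can be chosen freely.

Normalize the columns of $D_W$, all of which are nonzero, and scale the points into the ball. Neither operation affects the existence of a sparse solution. Finally, take $\lambda$ smaller than $T$ and than each of the finitely many nonzero distances $\operatorname{dist}(x_{ijl},\operatorname{span}(D_W)_S)$. Then $f_{D_W}(x_{ijl})$ is $B$ times the digit. ∎

In this example $s(q^3)=2^{q^3}$. But $\alpha=\mathcal O(q^2)$, so $(eq^3/\alpha)^\alpha=e^{\mathcal O(q^2\log q)}$, and Proposition G3 fails for large $q$. At $n=q^3$ the bound (2) is $2^{\mathcal O(q^3)}$, so its logarithm has the correct order.

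The tail bound obtained by substituting Proposition G3 into Theorem G2 fails as well. Let $q$ be even, let $\mu$ be uniform on the $q^3$ points, and let $n=q^3/2$. Some loss vanishes on the sample and equals $B$ at the other points, so $\Delta_n\ge B/2$ for every sample. The substituted bound at $\varepsilon=B/3$ is $8(en/\alpha)^\alpha e^{-n/288}$, which tends to zero as $q\to\infty$.

## 5. The case of a finite-valued $g:\mathbb R^d\to[0,+\infty)$

Theorem G1 concerns separable, strictly increasing regularizers. Theorem G3 concerns all bounded, lower semicontinuous ones. Both need correction. The following proposition is proved in Appendix A.1.

**Proposition 2.** *For every $g:\mathbb R^d\to[0,\infty)$, we have $\Delta_n\to0$ almost surely.*

*Suppose further that $g(a)=\sum_j\hat g(a_j)$, where $\hat g$ is even and non-decreasing on $[0,\infty)$, with $\hat g(0)=0$. Let $R>0$ and $L=dR\sqrt{2B}$.*

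*(a) If $\hat g(R)\ge B$, then*
$$\mathbb P\{\Delta_n>\varepsilon\}\le2\,(1+6L/\varepsilon)^{md}\,e^{-2n\varepsilon^2/(9B^2)}.$$

*(b) If $\hat g$ is constant on $[R,\infty)$, then with probability at least $1-\delta$,*
$$\Delta_n\le\frac Ln+B\sqrt{\frac{2md\log\big(5dn(2n+2)^d\big)+2\log(2/\delta)}{n}}.$$

Part (a), with $R=\hat g^{-1}(B)$, is Theorem G1 with $1+6L/\varepsilon$ in place of the printed $9dR/(2\varepsilon)$. It implies the printed inequality when $B\le1/8$ and $\varepsilon\le3dR/2$. Without some restriction, the printed inequality is false (Appendix A.2).

Part (b) gives the rate $\mathcal O(\sqrt{\log n/n})$ for SCAD and MCP, the penalties that motivate Theorem G3, for all values of their parameters. For a general bounded, lower semicontinuous $g$, that rate is false (Appendix A.3).

## 6. Conclusions

Uniform convergence for $k$-sparse dictionary learning follows from the determinant test (5), a count of critical points and an averaging argument. The proof uses only that the envelope is nonnegative, monotone and continuous. Proposition 1 shows that, for capped losses, uniform convergence can require on the order of $mdk$ samples, although a dictionary has only $md$ entries. We do not know whether the same is true of the squared Euclidean loss.

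## A. Proofs for Section 5

### A.1. Proof of Proposition 2

**Convergence.** By (E2), each $\sqrt{2f_D}$ is an infimum of 1-Lipschitz functions of $x$. Also $f_D\le B+g(0)$ on the ball. By the Arzelà–Ascoli theorem, the losses have a finite $\eta$-net in the supremum norm for every $\eta>0$. The strong law of large numbers, applied to the net, gives $\limsup_n\Delta_n\le2\eta$ almost surely.

**(a)** We follow the net argument of Vainsencher et al. (2011). A vector with some $|a_j|>R$ costs at least $B$, so it is no better than $a=0$. We may therefore restrict (1) to $\|a\|_\infty\le R$.

Suppose corresponding columns of $D$ and $D'$ are within distance $\eta$. Then $\|Da-D'a\|\le dR\eta$, and (E2) gives $|\sqrt{2f_D}-\sqrt{2f_{D'}}|\le dR\eta$. Both losses lie in $[0,B]$, so $|f_D-f_{D'}|\le L\eta$.

Take $\eta=\varepsilon/(3L)$. By comparison of volumes, the unit sphere has an $\eta$-net with at most $(1+2/\eta)^m$ points. If $\Delta_n>\varepsilon$, then some dictionary with all columns in this net has deviation above $\varepsilon/3$. By Hoeffding's inequality, each such dictionary does so with probability at most $2e^{-2n\varepsilon^2/(9B^2)}$. A union bound finishes the proof.

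**(b)** Consider pairs $(S,b)$ in which $S\subseteq\{1,\dots,d\}$, the entries of $b\in[-R,R]^d$ are multiples of $R/n$, and $b$ vanishes on $S$. There are $(2n+2)^d$ such pairs. Put $c(S,b)=|S|\hat g(R)+g(b)$ and

$$\tilde f_D(x)=\min_{(S,b)}\ e_h\big(\operatorname{dist}(x-Db,\operatorname{span}D_S)\big)+c(S,b).$$

Since $\hat g\le\hat g(R)$, we have $f_D\le\tilde f_D$. The pair $(\emptyset,0)$ shows that $\tilde f_D\le B$ on the ball.

Given $a$, let $S=\{j:|a_j|>R\}$, and obtain $b$ by rounding the other entries toward zero. Then $c(S,b)\le g(a)$, and the distance above is at most $\|x-Da\|+dR/n$. By (E1) and (E2), $\sqrt{2\tilde f_D}\le\sqrt{2f_D}+dR/n$. Hence $0\le\tilde f_D-f_D\le L/n$, and replacing $f_D$ by $\tilde f_D$ changes $\Delta_n$ by at most $L/n$.

Now apply Step 1 to each pair, with $x-Db$ in place of $x$, the threshold $t-c(S,b)$ in place of $t$, and the cap $\|x\|+dR+1$ in place of $\|x\|+1$. Deleting a redundant index from $S$ does not increase $c(S,b)$, so (5) holds for $\tilde f_D$ with one polynomial per pair. Each has degree at most $2d$, since $b=0$ when $|S|=d$.

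Lemma 1 bounds the $n$-th shatter coefficient of the class $\{\tilde f_D\}$ by $(5dn(2n+2)^d)^{md}$. Step 3 applies to any class with values in $[0,B]$, and it gives the claim. ∎

### A.2. The prefactor of Theorem G1

Take the envelope (6) and $\hat g(t)=\gamma|t|$ with $\gamma\ge1$. Let $\mu$ put mass $1/2$ at the origin and mass $1/2$ at a point $x_0$ of norm $T$.

For every $a$, either $\|a\|_1\ge T/2$ or $\|x_0-Da\|\ge T/2$. So $f_D(x_0)\ge c:=\min\{T/2,\,e_h(T/2)\}>0$, while $f_D(0)=0$. Therefore $\mathbb P\{\Delta_1>c/4\}=1$ for every $\gamma\ge1$. The printed bound is proportional to $R^{md}=(B/\gamma)^{md}$, which tends to zero as $\gamma\to\infty$.

### A.3. A counterexample to Theorem G3

Let $m=6$, $d=12$ and $T=1$. Take the envelope (6) with $\lambda=1/2$, and let $\mu$ be uniform on the unit sphere. Let $Y_1,Y_2,\dots$ list the nonempty finite subsets of a countable dense subset of the sphere, and put

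$$A=\{0\}\cup\bigcup_{i\ge1}\{2^{i-1}(b,b):b\in Y_i\}\subset\mathbb R^{12}.$$

Every bounded set meets $A$ in finitely many points, so $A$ is closed. The function $g$ equal to $0$ on $A$ and to $1$ elsewhere is therefore bounded and lower semicontinuous.

Let $C$ be the cyclic shift matrix on $\mathbb R^6$, and define

$$D^{(j)}=\big[\,2^{-j}I+\sqrt{1-4^{-j}}\,C,\ \ 2^{-j}I-\sqrt{1-4^{-j}}\,C\,\big]\in\mathfrak D.$$

Then $D^{(j)}A=\{0\}\cup\bigcup_i2^{i-j}Y_i$. Apart from $Y_j$, all these points are at distance at least $1/2$ from the sphere. So for $x$ on the sphere,

$$f_{D^{(j)}}(x)=\tfrac12\min\{\operatorname{dist}(x,Y_j)^2,\ \tfrac14\}.$$

Given any sample of size $n$, we can choose $Y_j$ with at most $n$ points so that the empirical risk is arbitrarily small. On the other hand, for a small absolute constant $c>0$, any $n$ balls of radius $cn^{-1/5}$ centered on this five-dimensional sphere cover at most half of it. The population risk is therefore at least $c^2n^{-2/5}/4$.

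Hence $\Delta_n\ge c^2n^{-2/5}/4$ for every sample. This contradicts the rate $\mathcal O(\sqrt{\log n/n})$ asserted in Theorem G3.
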